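# Trajectory Interpolation for Output-Lifted Learning Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-lifted Learning Model Predictive Control (LMPC) averages stored trajectories so that every state and input of the average stays, at every time, between the stored values. It secures this by assuming a flat output with a monotone reconstruction map. We ask which nonlinear systems have a third trajectory between any two, with no assumption on how it is produced. Near an equilibrium, the answer depends on the poles. For almost every linearization with a non-real eigenvalue and fewer inputs than states, a smooth system has this property locally if and only if it takes the form $\xi^+=(A\xi+Bv)/(1+q^\top v)$ in coordinates with a monotone reconstruction map. These coordinates are unique, and the convex hull of stored states is control invariant in them even when $q\neq0$. In contrast, in every dimension there is a nonempty open set of linearizations with real eigenvalues for which every $C^1$ system has the property locally, flat or not. For two states and one input, the two cases cover almost every linearization.

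## I. Introduction

A controller for a linear system with convex constraints can learn from examples because an average of two safe runs is a third safe run. LMPC [1] builds its terminal set and terminal cost from earlier iterations of a task. For linear systems the stored states can be replaced by their convex hull [2]. For general nonlinear systems they form a discrete set, which leads to a mixed-integer program.

Nair, Rosolia and Borrelli [3] recovered a convex safe set for systems whose state and input are a function $\mathcal F$ of a window of flat outputs. Their key hypothesis is that each component of $\mathcal F$ is monotone on lines. Averaging two output sequences then gives a trajectory lying entry by entry between the original two. Nair and Borrelli [4] later replaced monotonicity by quasiconvex and quasiconcave bounds, at the price of tightened constraints. Both works give sufficient conditions for a given output. Exact criteria are known for flatness [5], [6] and for Koopman linear embeddings [7], but they do not decide whether trajectories can be interpolated.

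We study the weakest form of the property used in [3]: between any two trajectories there is a third. The third may depend on the whole past and future of the other two, and need not depend on them continuously. This is Menger's metric convexity [8] in the $\ell^1$ norm. The closest geometric theory is that of the monotone maps of Basu, Gabrielov and Vorobjov [9], whose graphs have connected intersections with affine coordinate subspaces. We know of no earlier classification of control systems with this property.

This article makes three contributions, all local to an equilibrium. First, for smooth systems with fewer inputs than states and an explicitly generic linearization, one oscillatory mode makes the property equivalent to a linear-fractional normal form (Theorem 1). In this setting a single-input system with the property must be flat. Second, the normal form contains a family beyond the linear one, and we construct a convex safe set and a terminal cost for it. Third, with well separated real poles and generic eigenvectors and input matrix, every $C^1$ nonlinearity has the property (Theorem 2).

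Section II states the problem and Section III collects classical tools. Section IV introduces the normal form and its terminal components. Section V proves the two theorems, and Section VI applies them to three examples.

## II. Problem Formulation

Consider the system
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,\qquad f(0,0)=0. \tag{1}$$
Unless stated otherwise, $f$ is smooth ($C^\infty$) on an open neighbourhood of the origin. Write $f_u=f(\cdot,u)$, let $(A,B)$ be the linearization at the origin, and let $b_j$ be the columns of $B$. Components are written $x^i,u^j$, and $e_i$ denotes a standard basis vector.

A *box* $\mathcal X\times\mathcal U$ is a product of compact intervals that lies in the domain of $f$ and has the origin in its interior. A trajectory $w=(x_0,u_0,\dots,u_{T-1},x_T)$ of length $T\geq 0$ is *feasible* if it stays in the box. A trajectory is *between* $w$ and $w'$ if each of its scalar entries lies in the closed interval spanned by the corresponding entries of $w$ and $w'$.

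**Definition 1.** System (1) is *interpolable on a box* if, between any two distinct feasible trajectories of equal finite length, there is a trajectory different from both. It is *interpolable* if this holds on some box.

The property passes to smaller boxes. A trajectory between two others satisfies every time-varying box constraint that both satisfy, including constraints unknown to the controller.

**Remark 1.** In [3], a *lifted output* is a window $(y_t,\dots,y_{t+R})$ of an output $y=h(x)\in\mathbb R^m$ with $(x_t,u_t)=\mathcal F(y_t,\dots,y_{t+R})$, where $x_t$ does not depend on the last argument. We call it *monotone* if each component of $\mathcal F$ is monotone on segments. Suppose also that $\mathcal F$ is continuous and that, as usual for flat outputs, output sequences can be prescribed freely. Then averaging them shows that (1) is interpolable.

Our necessity theorem uses the following condition on the linearization.

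**Assumption 1.**

(A) $1\le m<n$, $\operatorname{rank}B=m$, and each pair $(A,b_j)$ is controllable.

(B) The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are nonzero, and $\lambda_1^{k_1}\cdots\lambda_n^{k_n}\ne1$ for every nonzero $k\in\mathbb Z^n$.

(C) At least one eigenvalue is not real.

For $m<n$, parts (A) and (B) hold for almost every $(A,B)$. Part (B) says that distinct monomials in the eigenvalues have distinct values. In particular, the eigenvalues are simple, none has modulus one, and only conjugate eigenvalues share a modulus. The argument of a non-real eigenvalue is an irrational multiple of $\pi$.

## III. Preliminaries

### A. Three Classical Theorems

*Menger* [8]. Suppose that any two distinct points $a,b$ of a complete metric space admit a third point $c$ with $d(a,c)+d(c,b)=d(a,b)$. Then any two points are joined by an isometrically embedded interval.

*Sternberg* [10]. Let a smooth local diffeomorphism $f_0$ fix the origin with derivative $A$, and suppose that no eigenvalue equals a monomial of degree at least two in the eigenvalues. Then there is a smooth chart $\chi$ with $\chi(0)=0$, $D\chi(0)=I$ and $\chi\circ f_0=A\chi$.

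*Weyl* (see [11]). A torsion-free connection in dimension $n\ge2$ locally has charts with straight geodesics if and only if its projective curvature vanishes. This is the Weyl tensor for $n\geq3$ and the Liouville tensor for $n=2$. It depends only on the unparametrized geodesics, and it is a polynomial without constant term in the Christoffel symbols and their derivatives.

**Lemma 1.** If (1) is interpolable on a box, any two infinite feasible trajectories are joined by a path of trajectories along which every entry is continuous and monotone.

*Proof.* The feasible trajectories of length $T$ form a compact space under the metric $\sum_t2^{-t}(\|x_t-x_t'\|_1+\|u_t-u_t'\|_1)$. Metric betweenness in this space is entrywise betweenness. Menger's theorem therefore joins the truncations by entrywise monotone paths. Parametrized on $[0,1]$ at constant speed, these paths are Lipschitz uniformly in $T$. A diagonal Arzelà–Ascoli argument gives the limit path. ∎

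### B. Linear-Fractional Maps

Write $\hat\xi=(\xi,1)$. A linear-fractional map of $\mathbb R^n$ acts on $\hat\xi$ by a matrix, up to scale. We use the following algebraic fact.

(D) If $\ell$ is a linear map of rank at least two and $\pi$ is a polynomial map with $\ell\wedge\pi=0$, then $\pi=\theta\ell$ for a scalar polynomial $\theta$.

Indeed, if the components $\ell_1,\ell_2$ are independent, then $\ell_1\pi_2=\ell_2\pi_1$ gives $\pi_1=\theta\ell_1$, and the other components follow.

The next lemma is a smooth local version of the fundamental theorem of projective geometry.

**Lemma 2.** Let $g$ be a smooth map from a ball in $\mathbb R^n$ to $\mathbb R^n$ with $\operatorname{rank}Dg\ge2$. Suppose that at every point
$$Dg(a)\wedge D^2g(a,a)=0\qquad\forall a\in\mathbb R^n. \tag{2}$$
Then $g$ is linear-fractional.

*Proof.* See Appendix A. ∎

**Lemma 3.** A smooth function without critical points on a convex open set is monotone on all segments if and only if its level sets are locally pieces of hyperplanes.

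*Proof.* Monotonicity makes the level hypersurfaces convex. Conversely, if they are pieces of hyperplanes, the restriction to a segment is constant near each of its critical points. It is therefore constant or free of critical points. ∎

## IV. Projectively Lifted LMPC

This section does not use Assumption 1.

### A. Projective Forms

**Definition 2.** A *projective form* of (1) consists of a vector $q\in\mathbb R^m$ and a smooth local change of coordinates $\Phi(x,u)=(\xi,v)$, with $\xi=\phi(x)$, $\Phi(0)=0$ and $D\Phi(0)=I$, such that on a convex neighbourhood of the origin:

(A) the dynamics are
$$\xi_{t+1}=\frac{A\xi_t+Bv_t}{1+q^\top v_t},\qquad 1+q^\top v_t>0; \tag{3}$$

(B) each component of $\Phi^{-1}$ is monotone on segments.

Fix a box in the domain of $\Phi$. Its image is convex by (B). Set
$$\hat A=\begin{bmatrix}A&0\\0&1\end{bmatrix},\qquad \hat B=\begin{bmatrix}B\\q^\top\end{bmatrix}.$$
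Along a trajectory, choose positive weights with $\eta_{t+1}=(1+q^\top v_t)\eta_t$. As in the Charnes–Cooper substitution [12], the scaled variables satisfy a linear equation:
$$\eta_{t+1}\hat\xi_{t+1}=\hat A(\eta_t\hat\xi_t)+\hat B(\eta_tv_t).$$
Hence, for feasible trajectories indexed by $l$ and any finitely supported probability vector $\mu$, the sequence
$$(\xi_k,v_k)=\frac{\sum_{l,t}\mu^l_t\,\eta^l_{t+k}\,(\xi^l_{t+k},v^l_{t+k})}{\sum_{l,t}\mu^l_t\,\eta^l_{t+k}} \tag{4}$$
is again a feasible trajectory.

**Proposition 1.** A system with a projective form is interpolable.

*Proof.* Apply (4) to two trajectories with $\mu^1_0=\mu^2_0=\frac12$, pairing their final states with the input zero. At each time the result is a convex combination with positive coefficients. It therefore differs from both trajectories, and it is between them by (B). ∎

### B. Convex Safe Set and Terminal Cost

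Let the stage cost $C(\xi,v)$ be continuous, convex and positive definite. Store finitely many feasible trajectories, including the one at rest. Assume that they converge to the origin with finite cost and with $\sum_t\|v^l_t\|<\infty$. Define
$$\eta^l_t=\prod_{k\ge t}(1+q^\top v^l_k)^{-1},\qquad \underline\eta=\inf_{l,t}\eta^l_t>0,\qquad \mathcal C^l_t=\frac1{\underline\eta}\sum_{k\ge t}\eta^l_kC(\xi^l_k,v^l_k).$$
On the set $\mathcal{CS}=\operatorname{conv}\{\xi^l_t\}$, let
$$Q(\xi)=\min_\mu\Big\{\sum\mu^l_t\mathcal C^l_t:\ \sum\mu^l_t\eta^l_t(\xi^l_t-\xi)=0\Big\}.$$
The minimum is attained because the points $(\eta^l_t\hat\xi^l_t,\mathcal C^l_t)$ form a compact set. For $q=0$ this is the barycentric terminal cost of [2], [3].

**Proposition 2.** For each $\xi\in\mathcal{CS}$ there is $v$ with $\Phi^{-1}(\xi,v)\in\mathcal X\times\mathcal U$ whose successor satisfies $\xi^+\in\mathcal{CS}$ and $Q(\xi^+)\le Q(\xi)-C(\xi,v)$.

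*Proof.* Take an optimal $\mu$ and use (4) with $k=0,1$. Shifting $\mu$ by one time step gives a feasible vector for $Q(\xi^+)$. Therefore
$$Q(\xi)-Q(\xi^+)\ge\frac{\sum\mu^l_t\eta^l_tC(\xi^l_t,v^l_t)}{\underline\eta}\ge\frac{\sum\mu^l_t\eta^l_tC(\xi^l_t,v^l_t)}{\sum\mu^l_t\eta^l_t}\ge C(\xi,v).\qquad∎$$

**Remark 2.** Consider MPC with terminal set $\mathcal{CS}$ and terminal cost $Q$. Appending this $v$ to the shifted optimal plan gives recursive feasibility and lowers the optimal value by at least the stage cost. The closed loop therefore converges to the origin. For $q\neq0$, the numbers $\mathcal C^l_t$ can exceed the true costs-to-go, and we do not claim improvement at every iteration.

## V. Properties of Interpolable Systems

### A. Oscillatory Modes

**Theorem 1.** Under Assumption 1, the smooth system (1) is interpolable if and only if it has a projective form. The vector $q$ and the germ of $\Phi$ are unique.

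Sufficiency is Proposition 1. For necessity, we identify a family of curves along which interpolation has no freedom, and show that one chart straightens them all. Until Step 5 below, assume that (1) is interpolable and that $A$ has a non-real eigenvalue $\lambda=\rho e^{\mathrm i\vartheta}$ with $\rho<1$. Neighbourhoods are shrunk finitely many times without comment.

A *slice* is the set of feasible trajectories of a given finite length in which some chosen entries have prescribed values. Any trajectory between two members of a slice belongs to it. Suppose that near a trajectory $w(0)$ in the interior of the box, a slice coincides with a smooth embedded arc $w(s)$. We call the germ of its final state $\gamma(s)$ a *pinned curve*.

Lines parallel to a coordinate axis are pinned. So are the *input curves* $s\mapsto f(x,u+se_j)$. The maps $f_u$ send pinned curves to pinned curves, since we can prescribe one more input.

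A second family of maps has the same property. Given $i$ and $j$, controllability provides $d\geq1$ with $e_i^\top A^{d-1}b_j\ne0$. For small $\bar u$ and $c$, define the *correcting map*
$$g(x)=f_0^{d-1}\big(f(x,\bar u+\nu(x)e_j)\big),$$
where $\nu(x)$ is the unique small scalar for which $g^i(x)=c$. To see that $g\circ\gamma$ is pinned, prescribe this final entry and all new inputs except $\nu$. For $\bar u=0$ and $c=0$, we have $g(0)=0$ and
$$Dg(0)=(I-\beta e_i^\top)A^d,\qquad \beta=\frac{A^{d-1}b_j}{e_i^\top A^{d-1}b_j}. \tag{5}$$
Thus $g$ is a submersion into the hyperplane $x^i=c$. When $\bar u=0$, the map $g\circ f_0^{-d}$ fixes this hyperplane pointwise near the origin.

Let $p_1,\dots,p_n$ be a complex eigenbasis of $A$, with dual basis $\varepsilon_1,\dots,\varepsilon_n$. Controllability means that $\varepsilon_k(b_j)\neq0$ for all $k$ and $j$.

**Lemma 4.** For $x$ near the origin, a homogeneous polynomial of degree at most four is zero if it vanishes on the initial velocities of the pinned curves
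$$s\mapsto f_0^k\big(f(f_0^{-k-1}(x),se_1)\big),\qquad 0\le k<\tbinom{n+3}4.$$

*Proof.* It suffices to treat degree four. At $x=0$ the velocities are $A^kb_1$. In eigencoordinates, evaluating the quartic monomials on them gives a Vandermonde matrix with distinct nodes times an invertible diagonal matrix. Invertibility persists for small $x$. ∎

The next lemma converts oscillation into straightness.

**Lemma 5.** There is a smooth map $\psi$ from a neighbourhood of the origin to $\mathbb R^2$, with $\psi(0)=0$ and $\operatorname{rank}D\psi(0)=2$, that sends every pinned curve near the origin into a line.

*Proof.* Shrink the box into the domain of Sternberg's chart $\chi$. Split $\mathbb R^n=E^+\oplus E^0\oplus E^-$ according to whether the eigenvalue modulus is greater than, equal to or less than $\rho$. Then $\dim E^0=2$. Put $r=\dim E^+$.

By controllability and the implicit function theorem, each small $x$ admits unique small scalars $\nu_1,\dots,\nu_r$ such that the inputs $\nu_1e_1,\dots,\nu_re_1$ lead to a state $x'$ with $\chi(x')\in E^0\oplus E^-$. Apply zero inputs afterwards. This continuation is feasible and decays as $O(\rho^t)$. Let $\psi(x)$ be the $E^0$ component of $\chi(x')$. On $E^0$ we have $D\psi(0)=A^r$, so the rank is two.

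Let $w(s)$, of length $T$, define the pinned curve $\gamma$, and let $\tilde w(s)$ be its continuation. For small $\epsilon$, consider any trajectory between $\tilde w(-\epsilon)$ and $\tilde w(\epsilon)$. Its first $T$ steps lie in the slice near $w(0)$, so they equal some $w(s)$. Its next $r$ inputs are small multiples of $e_1$, and its later inputs vanish. Its states are $O(\rho^t)$, so the $E^+$ component of its tail is zero. By uniqueness of the $\nu_k$, it equals $\tilde w(s)$.

Along the path of Lemma 1, this parameter $s$ moves continuously from $-\epsilon$ to $\epsilon$. Hence *every* $\tilde w(s)$ with $|s|\le\epsilon$ is between $\tilde w(-\epsilon)$ and $\tilde w(\epsilon)$.

Identify $E^0$ with $\mathbb C$ so that $A$ multiplies by $\lambda$. Some coordinate $x^i$ restricts on $E^0$ to $\operatorname{Re}(c\,\cdot)$ with $c\neq0$. Then, as $k\to\infty$,
$$\rho^{-k}x^i_{T+r+k}(s)=\operatorname{Re}\big(ce^{\mathrm ik\vartheta}\psi(\gamma(s))\big)+o(1).$$
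The phases $e^{\mathrm ik\vartheta}$ accumulate at every point of the circle. So every real linear functional of $\psi(\gamma(s))$ lies between its values at $s=\pm\epsilon$. This places $\psi(\gamma(s))$ on the segment joining $\psi(\gamma(\pm\epsilon))$. ∎

We now pass from one plane to the whole state space. Attaching a projective connection to a rich family of curves is the standard method for linearizing webs [13].

**Proposition 3.** There is a chart $\xi=\phi(x)$, with $\phi(0)=0$ and $D\phi(0)=I$, in which $f_0=A$ and every pinned curve near the origin satisfies $\dot\gamma\wedge\ddot\gamma=0$.

*Proof.* Work first in Sternberg's chart. Consider all maps $\Psi$ obtained by precomposing $\psi$ with finitely many copies of $f_0$ and of correcting maps with $\bar u=0$, $c=0$. Each sends pinned curves near the origin into lines. Let $\Omega\neq0$ be the complex span of the two-forms $\det(D\Psi(0)\,\cdot,D\Psi(0)\,\cdot)$.

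We claim that $\Omega$ contains all two-forms. It is invariant under pullback by $A$, and hence by $A^{-1}$. By (5), it is also invariant under pullback by $I-\beta e_i^\top$. The products $\lambda_k\lambda_l$ are distinct, so $\Omega$ is spanned by some of the forms $\varepsilon_k\wedge\varepsilon_l$.

Suppose it contains $\varepsilon_k\wedge\varepsilon_l$, and let $r\notin\{k,l\}$. Choose $i$ with $e_i^\top p_r\ne0$. The pullback of this form by $I-\beta e_i^\top$ takes the value $-\varepsilon_l(\beta)\,e_i^\top p_r\neq0$ on $(p_k,p_r)$. Thus $\varepsilon_k\wedge\varepsilon_r\in\Omega$. Repeating this exchange proves the claim.

Choose finitely many $\Psi$ whose two-forms are a basis at the origin, and hence nearby. For each of them, a pinned curve satisfies
$$\det(D\Psi\dot\gamma,D\Psi\ddot\gamma)=-\det\big(D\Psi\dot\gamma,D^2\Psi(\dot\gamma,\dot\gamma)\big).$$
Solving these equations gives $\dot\gamma\wedge\ddot\gamma=S_\gamma(\dot\gamma)$, where the bivector $S_\xi(a)$ is smooth in $\xi$ and homogeneous cubic in $a$. The quartic $a\wedge S_\xi(a)$ vanishes on pinned velocities. By Lemma 4,
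$$a^iS^{jk}+a^jS^{ki}+a^kS^{ij}=0\qquad\forall a.$$
Differentiate in $a^i$ and sum over $i$. This gives
$$S=a\wedge\Gamma(a,a),\qquad \Gamma^k(a,a)=\frac1{n+1}\sum_i\frac{\partial S^{ik}}{\partial a^i}.$$
Let $\nabla$ be the torsion-free connection with Christoffel symbols $-\Gamma$. Pinned curves satisfy $\dot\gamma\wedge\nabla_{\dot\gamma}\dot\gamma=0$. They satisfy the same equation for $f_u^*\nabla$. The difference of the two equations is cubic in $\dot\gamma$, so it vanishes identically by Lemma 4. Thus each $f_u$ with $u$ small preserves the unparametrized geodesics of $\nabla$.

For $u=0$ this says $S_{A\xi}(Aa)=(\Lambda^2A)S_\xi(a)$. A nonzero Taylor coefficient of $S$ in eigencoordinates would equate a monomial of degree at least three in the eigenvalues with some $\lambda_k\lambda_l$. Assumption 1(B) excludes this. So $\Gamma$ vanishes to infinite order at the origin, and the projective curvature is zero there.

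By controllability, compositions of $n$ maps $f_u$ with small inputs carry the origin to every nearby point. The projective curvature therefore vanishes on a neighbourhood. Weyl's theorem gives a chart with straight geodesics, which we normalize to fix the origin with derivative $I$.

In this chart $f_0$ satisfies (2), so $f_0(\xi)=A\xi/(1+c^\top\xi)$ for some $c$. Replacing $\xi$ by $\xi/(1+c^\top(I-A)^{-1}\xi)$ makes $f_0$ linear and keeps lines straight. ∎

*Proof of Theorem 1.* Work in the chart of Proposition 3.

*Step 1: the transition maps and the state coordinates.* Each $f_u$ and each correcting map satisfies (2) on pinned velocities, and hence for all $a$ by Lemma 4. By Lemma 2, $f_u$ acts by a matrix $M(u)$. Normalizing its last entry to one makes $M$ smooth, with $M(0)=\hat A$.

Each hypersurface $x^i=c$ is locally the image of a submersion satisfying (2). Its second fundamental form vanishes, so it is a piece of a hyperplane in $\xi$.

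*Step 2: the input lines are concurrent.* Input curves are pinned and have nonzero velocity, so they are straight. We claim that for each $j$ and small $\bar u$ there is $o_j(\bar u)\in\mathbb R^{n+1}$, independent of $\xi$, such that the line containing $s\mapsto f(\xi,\bar u+se_j)$ is spanned by $M(\bar u)\hat\xi$ and $o_j(\bar u)$.

The case $n=2$ is proved in Appendix B. For $n\ge3$, choose $i$ with $e_i^\top b_j\ne0$ and take the correcting map with $d=1$, $c=0$. The map $g\circ f_{\bar u}^{-1}$ has rank $n-1\geq2$, so it is linear-fractional. It is a retraction onto a piece of a hyperplane $\ker\ell^\top$. After scaling, its matrix is therefore $I-o\ell^\top$ with $\ell^\top o=1$.

A point $z$ off the hyperplane and its image $z-(\ell^\top z)o$ are distinct points of one input line. That line thus passes through $o$, and by continuity all the lines do. The point $o$ lies outside the domain because the matrix annihilates it. This proves the claim.

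*Step 3: several inputs.* Let $j\ne l$. The product $(e_1^\top A^kb_j)(e_1^\top A^kb_l)$ is a nonzero quadratic form in $(\lambda_1^k,\dots,\lambda_n^k)$. By Assumption 1(B), it is nonzero for some $k\geq0$.

Fix an initial state, vary only $u_0^j$ and $u_0^l$, append $k$ zero inputs, and prescribe the final entry $x^1_{k+1}$. This defines a pinned curve along which both varying inputs have nonzero derivative. It remains straight after applying $A^{-k}$. Since $\partial_j^2f\parallel\partial_jf$ and $\partial_l^2f\parallel\partial_lf$, its acceleration gives
$$\partial_j\partial_lf\in\operatorname{span}(\partial_jf,\partial_lf),$$
where derivatives are taken in the inputs.

Consequently, varying any set $J$ of inputs traces a submanifold with zero second fundamental form. This submanifold lies in its tangent plane, so
$$M(u)\hat\xi\in\mathbb RM(\bar u)\hat\xi+\operatorname{span}\{o_j(\bar u):j\in J\}\quad\text{if }u-\bar u\text{ is supported in }J. \tag{6}$$

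*Step 4: the normal form.* Taking $\xi=0$ in Step 2, we can scale $o_j(0)=(b_j,q_j)$. This defines $q$ and $\hat B$. The space $K=\operatorname{im}\hat B$ has codimension at least two and contains no $\hat A\hat\xi$ with $\xi$ small.

By (6) with $\bar u=0$, the vectors $M(u)\hat\xi$ and $\hat A\hat\xi$ are parallel modulo $K$. By (D), the factor does not depend on $\xi$. After a smooth rescaling,
$$M(u)=\hat A+\hat BL(u),\qquad L(0)=0.$$
Setting $v=L(u)\hat\xi$ gives (3). Comparing linearizations gives $D\Phi(0)=I$.

It remains to examine the level sets of $u^j$. Each $o_l(\bar u)$ lies in $\mathbb R\hat A\hat\xi+K$ for all small $\xi$, and hence in $K$. Apply (6) with $J=\{l:l\ne j\}$. Reducing modulo $K$ shows that the coefficient of $M(\bar u)\hat\xi$ is one. Thus on the level set $u^j=\bar u^j$,
$$\hat B\big(v-L(\bar u)\hat\xi\big)\in\operatorname{span}\{o_l(\bar u):l\ne j\}.$$
The right side has dimension less than $m$, so the level set lies in a hyperplane of the $(\xi,v)$ space. Step 1 and Lemma 3 now give Definition 2(B).

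*Step 5: unstable oscillations.* If $\rho>1$, consider the reversed system $x\mapsto f_u^{-1}(x)$. It is interpolable, and its linearization $(A^{-1},-A^{-1}B)$ satisfies Assumption 1. Steps 1–4 give
$$\xi=\frac{A^{-1}\xi^+-A^{-1}Bv'}{1+q'^\top v'}.$$
With $v=v'/(1+q'^\top v')$ and $q=-q'$, this becomes (3). The change from $(\xi^+,v')$ to $(\xi,v)$ is linear-fractional, so the input level sets remain pieces of hyperplanes. The state chart is unchanged.

*Step 6: uniqueness.* In any projective form, Lemma 3 and $D\Phi(0)=I$ give $\{u^j=0\}=\{v^j=0\}$. Hence $f_0=A$, and the input curve through $A\xi$ is straight with direction
$$b_j-q_jA\xi. \tag{7}$$
The curves of Lemma 4 are therefore straight in every projective form. By Lemmas 4 and 2, the transition between two state charts is $\xi/(1+c^\top\xi)$. It commutes with $A$, so $c^\top A=c^\top$ and $c=0$. Then (7) determines $q$, and (3) determines $v$. ∎

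**Corollary 1.** Let $m=1$ and let Assumption 1 hold. An interpolable system has a local lifted output with $R=n$ and smooth $h,\mathcal F$. A monotone lifted output of this kind exists if and only if the system is interpolable and $q=0$.

*Proof.* If $q=0$, take the Brunovský output of $(A,B)$ in the chart $\xi$. Its window is an invertible linear function of $(\xi,v)$, so it is monotone.

Conversely, a smooth monotone lifted output with $R=n$ is a chart, because it has a smooth left inverse and the dimensions agree. The dynamics in this chart are a shift. Normalizing its value and derivative at the origin gives a projective form with $q=0$.

If $q\ne0$, then $(\hat A,\hat B)$ is controllable, since $\hat A$ has simple eigenvalues and $\hat B$ has no zero eigencoordinate. Let $\zeta_0,\dots,\zeta_n$ be its Brunovský coordinates, evaluated at $\hat\xi$. At $\xi=0$ they are equal and nonzero. The output $y=\zeta_1/\zeta_0$ satisfies $y_{t+k}=\zeta_{k+1}/\zeta_k$ for $k<n$. These ratios determine $\xi_t$, and $y_{t+n}$ then determines $v_t$. ∎

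### B. Real Modes

**Theorem 2.** Let $f$ be $C^1$.

(a) Let $n=2$ and $m=1$, and let $A$ have nonzero real eigenvalues of distinct moduli. Suppose that $\mathbb Re_1$, $\mathbb Re_2$, $\mathbb Rb_1$ are distinct lines, and that no $A^k$ with $k\ge1$ maps one of them to one of them. Then (1) is interpolable.

(b) For all $n,m$ and almost every $(P,B)\in GL_n(\mathbb R)\times\mathbb R^{n\times m}$, there is $\kappa\in(0,1)$ with the following property. System (1) is interpolable whenever $A=P\operatorname{diag}(\lambda_1,\dots,\lambda_n)P^{-1}$, with real eigenvalues satisfying $0<|\lambda_{i+1}|<\kappa|\lambda_i|$ and $\lambda_1\neq0$.

In both cases the conclusion persists for all sufficiently close linearizations.

For a sequence $\sigma=(A_t,B_t)_{t<T}$ and a set $E$ of entries, let $\mathcal L_\sigma(E)$ be the space of trajectories of $x_{t+1}=A_tx_t+B_tu_t$ that vanish on $E$. The following lemma combines averaged Jacobians, as used in [14], with Rockafellar's elementary vectors [15].

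**Lemma 6.** Suppose $(A,B)$ has a convex open neighbourhood $\mathcal N$ such that, for all $T$ and $E$, $\dim\mathcal L_\sigma(E)$ is independent of $\sigma\in\mathcal N^T$. Then (1) is interpolable on every box on which $Df\in\mathcal N$.

*Proof.* Let $w\ne w'$ be feasible. Averaging $Df$ along segments gives $\bar\sigma\in\mathcal N^T$ with $w'-w\in\mathcal L_{\bar\sigma}(\emptyset)$. Consider the nonzero vectors of this space whose nonzero entries have the same signs as in $w'-w$. Choose one, $\delta$, of minimal support, and let $E$ be its zero set. Then $\mathcal L_{\bar\sigma}(E)=\mathbb R\delta$. Otherwise we could move $\delta$ within this space until a further entry first vanishes.

For every $\sigma\in\mathcal N^T$, it follows that $\mathcal L_\sigma(E)$ is a line on which no entry outside $E$ vanishes. The line varies continuously and $\mathcal N^T$ is connected. It is therefore always spanned by a vector with the signs of $\delta$.

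By the constant rank theorem, the trajectories near $w$ that agree with $w$ on $E$ form a $C^1$ curve tangent to such a vector. A short displacement along it gives a third trajectory between $w$ and $w'$. ∎

*Proof of Theorem 2.* We verify the hypothesis of Lemma 6 with invariant neighbourhoods of subspaces, as in the theory of dominated splittings [16].

Given $E$, let $I_t$ index the state entries required to vanish and $J_t$ the free inputs. Put $X_I=\{x:x^i=0\ \forall i\in I\}$, and define
$$V_0=X_{I_0},\qquad W_{t+1}=A_tV_t+\operatorname{im}(B_t)_{J_t},\qquad V_{t+1}=W_{t+1}\cap X_{I_{t+1}}.$$
The space $V_t$ consists of the states attainable under the conditions up to time $t$. Adding one step changes the dimension of the trajectory space by $|J_t|-\dim W_{t+1}+\dim V_{t+1}$. It therefore suffices to show that, for small $\mathcal N$ and all choices,
$$\dim W_{t+1}=\min(n,\dim V_t+|J_t|),\qquad \dim V_{t+1}=\max(0,\dim W_{t+1}-|I_{t+1}|). \tag{8}$$

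(a) None of the three lines is an eigenline. The dominant eigenline has a closed neighbourhood that avoids them and that $A$ maps into its interior. Some power of $A$ maps all three lines into this interior.

For small $\mathcal N$, a nonempty product of matrices $A_s$ therefore never maps an axis or an input line $\operatorname{im}B_r$ to an axis or an input line. Input lines also differ from the axes. By induction, (8) holds, and each one-dimensional $V_t$ is the image of an axis or an input line under a possibly empty product.

(b) Let $P_k$ be the span of the first $k$ columns of $P$, and $P^k$ the span of the rest. For all $k,J,I$, require that:

- $W=P_k+\operatorname{im}B_J$ has dimension $l=\min(n,k+|J|)$;
- $V=W\cap X_I$ has dimension $d=\max(0,l-|I|)$;
- $V\cap P^d=0$.

For fixed $k,J,I$, these conditions are Zariski open. They can also be met. In the eigenbasis, the input matrix and the coordinate functionals can be chosen independently, so we may arrange $W=P_l$ and $V=P_d$. Thus all the conditions hold for almost every $(P,B)$.

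They persist when $P_k$ in the definition of $W$ ranges over a compact neighbourhood $\mathcal G_k$ in the Grassmannian, and $B$ ranges over a compact neighbourhood. The resulting spaces $V$ form a compact set $\mathcal K$, which contains every $X_I$.

Each $d$-dimensional $V\in\mathcal K$ is the graph of a uniformly bounded matrix from $P_d$ to $P^d$. Applying $A$ multiplies its entries by ratios $\lambda_i/\lambda_j$ with $i>d\ge j$. For small $\kappa$, the space $AV$ therefore lies in the interior of $\mathcal G_d$. By compactness, the same holds for all $A_t$ near $A$. Induction gives $V_t\in\mathcal K$ and (8).

The hypothesis of Lemma 6 is open in $(A,B)$, which proves the last assertion. ∎

**Corollary 2.** For $n=2$, $m=1$ and almost every $(A,B)$, the following holds. If the eigenvalues are real, every $C^1$ system with this linearization is interpolable. If they are not, a smooth system with this linearization is interpolable exactly when it has a projective form.

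*Proof.* The remaining hypotheses of Theorems 1 and 2(a) exclude only countably many proper algebraic sets. ∎

## VI. Examples

### A. Bilinear System

Let $x^+=Ax+u(b+Gx)$ with $n=2$ and $m=1$. Under the hypotheses of Theorem 2(a), it is interpolable for every $G$. Under Assumption 1, it is interpolable if and only if
$$G=b\ell^\top\ \text{ for some }\ell\in\mathbb R^2,\qquad\text{or}\qquad G=\sigma A\ \text{ for some }\sigma\in\mathbb R.$$

To see this, note that the state chart of a projective form keeps all lines with directions $A^ke_1$, $0\le k\le3$, straight. It therefore satisfies (2), and is the identity as in Step 6. By (7), $b+Gx$ is parallel to $b-qAx$ for all small $x$. The linear terms give $G=-qA+b\ell^\top$, and the quadratic terms give $q\ell=0$.

Conversely, take $v=u(1+\ell^\top x)$ and $q=0$ in the first case. Take $v=u/(1+\sigma u)$ and $q=-\sigma$ in the second. For $\sigma\ne0$, Corollary 1 excludes a smooth monotone lifted output with $R=2$, yet Proposition 2 supplies a convex safe set.

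### B. Damped Pendulum

Consider
$$\theta^+=\theta+\tau\omega,\qquad \omega^+=\omega+\tau(u-\omega-\sin\theta),\qquad\tau=0.1.$$
This system is flat with output $\theta$. Its eigenvalues are non-real, with $|\lambda|^2=0.91$ and $\lambda/\bar\lambda+\bar\lambda/\lambda=179/91$. The last number is not an algebraic integer, so $\lambda/\bar\lambda$ is not a root of unity and Assumption 1 holds.

Suppose a projective form exists. Since $\phi\circ f_0=A\phi$ and there are no resonances, $\phi=x+H+O(|x|^4)$ with $H$ cubic. The input direction is $\partial_\omega\phi$, so (7) gives $q=0$ and $H^1=\alpha\theta^3$. The first component of the conjugacy gives
$$\tau H^2=\alpha\big((\theta+\tau\omega)^3-\theta^3\big).$$
Straightness of the lines $\omega=\text{const}$ requires $\partial_\theta^2H^2=0$. Thus $\alpha=0$ and $H=0$, which contradicts the cubic term of $\sin\theta$. The pendulum is not interpolable on any box.

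### C. A System That Is Not Flat

Let
$$x^+=\frac14\begin{bmatrix}2&1\\1&1\end{bmatrix}x+\begin{bmatrix}1\\3\end{bmatrix}u+\begin{bmatrix}1\\0\end{bmatrix}u^2.$$
The unimodular matrix $4A$ has irrational eigenlines and preserves the form $(x^1)^2-x^1x^2-(x^2)^2$. This form takes the values $1,-1,-11$ on the primitive vectors $e_1,e_2,b_1$. Theorem 2(a) therefore applies, and the system is interpolable.

For a single-input system with a smooth lifted output, the direction of $\partial_uf$ depends only on the successor state [5, Corollary 5 and Theorem 6]. Here the origin can be reached with every small $u$, and the direction $b_1+2ue_1$ varies. Hence no smooth lifted output exists.

## VII. Conclusion

Under Assumption 1, the mere existence of a trajectory between any two forces unique local coordinates with linear-fractional dynamics and monotone reconstruction. The monotonicity assumed in [3] is thus unavoidable for this kind of interpolation, while the lifted dynamics may carry a denominator. For the real spectra of Theorem 2, neither flatness nor any other restriction on the nonlinearity is needed locally.

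Our necessity result concerns betweenness at every time, and does not exclude safe sets designed for one fixed constraint set. We have not classified real spectra that are not well separated when $n\ge3$, nor oscillatory systems with $m\geq n$.

## VIII. Appendix

### A. Proof of Lemma 2

By (D) and polarization,
$$D^2g(a,b)=\theta(a)Dg(b)+\theta(b)Dg(a)$$
for a smooth one-form $\theta$. Put $\Pi(a,b)=\partial_b\theta(a)-\theta(a)\theta(b)$.

Take $a,b$ with $Dg(a),Dg(b)$ independent. Comparing the coefficients of $Dg(a)$ in $\partial_bD^2g(a,a)=\partial_aD^2g(a,b)$ gives $2\Pi(a,b)=\Pi(b,a)$. Exchanging $a$ and $b$ gives $\Pi(a,b)=0$. Such pairs are dense, so $\Pi=0$.

Hence $\theta$ is closed, say $\theta=-d\log p$. The equation $\Pi=0$ says that $D^2p=0$. The product rule then gives $D^2(pg)=0$. Thus $p$ and $pg$ are affine. ∎

### B. Step 2 of Theorem 1 for Two States

Here $m=1$, so the input lines do not depend on $\bar u$ and we may take $\bar u=0$. Write
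$$M(u)\hat A^{-1}=I+uN+\tfrac12u^2N_2+O(u^3).$$
The input line through $z=\hat A\hat\xi$ is spanned by $z$ and $Nz$, and straightness gives $\det(z,Nz,N_2z)=0$.

It suffices to show that $\Delta(z)=\det(z,Nz,N^2z)$ vanishes identically. In that case the $3\times3$ matrix $N$ has no cyclic vector, so $N=\sigma I+o\ell^\top$. Every input line is then spanned by $z$ and $o$.

Suppose instead that $\Delta\not\equiv0$. Call $\xi$ *good* if $\Delta(\hat A\hat\xi)\ne0$. Good points form an open dense set. Consider the curve $\beta_\xi(u)=f_u^{-1}(A\xi)$, and let $\delta(\xi)$ be its initial velocity, so that $\delta(0)=-A^{-1}b_1$. Since
$$\hat AM(u)^{-1}=I-uN+\tfrac12u^2(2N^2-N_2)+O(u^3),$$
this curve has nonzero curvature at $u=0$ when $\xi$ is good.

*No pinned curve has direction $\delta(\xi)$ at a small good point $\xi$.* Such a curve $\gamma$, defined by trajectories $w(s)$, would parametrize a segment tangent to $\beta_\xi$. Move $\xi$ slightly to a point $\xi'$ on the appropriate side of this segment. Then $\beta_{\xi'}$ meets it for exactly two values of $u$ in a fixed small interval, both close to zero. These give two trajectories $(w(s),u,A\xi')$. Any trajectory between them has the same form and gives another such intersection, so it is one of the two. This contradicts Definition 1.

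Now let $V(\xi)=\partial_uf(A^{-1}\xi,0)$. This is the vector field induced by $N$. It is polynomial of degree at most two, with $V(0)=b_1$. Put $V_k(\xi)=A^{-k}V(A^k\xi)$, and choose $T$ such that $V_1,\dots,V_T$ span the space $\mathcal V$ generated by all $V_k$, $k\geq1$.

The invertible operator $Y\mapsto A^{-1}Y\circ A$ preserves $\mathcal V$, so $V\in\mathcal V$. On homogeneous fields of degrees $0,1,2$, its eigenvalues have the distinct moduli $\rho^{-1},1,\rho$. Thus $\mathcal V$ contains the homogeneous parts of its members. In particular, it contains all constant fields.

Choose a small $p$ such that $A^{T+k}p$ is good for $k=0,1,2$. Write $V-V(p)=\sum_{k=1}^Ta_kV_k$, and let $F_{\mathbf u}=f_{u_T}\circ\dots\circ f_{u_1}$. At $\mathbf u=0$ we have $\partial F_{\mathbf u}/\partial u_k=A^TV_k$, and the vectors $V_k(p)$ span $\mathbb R^2$. There is therefore a smooth curve $\mathbf u(s)$ with
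$$\mathbf u(0)=0,\qquad \dot{\mathbf u}(0)=a,\qquad F_{\mathbf u(s)}(p)=A^Tp.$$
Put $J_s=DF_{\mathbf u(s)}(p)$.

The directions of pinned curves at $p$ are dense. Indeed, at the origin they include every $A^kb_1$, and two maps $f_u$ carry the origin to $p$. By the preceding claim, each of the three directions
$$J_s^{-1}A^{-k}\delta(A^{T+k}p),\qquad k=0,1,2,$$
avoids this dense set. Being continuous in $s$, each is constant. They are distinct for small $p$, so $J_s$ is a scalar multiple of $J_0=A^T$.

Differentiating at $s=0$ shows that $DV(p)$ is a scalar matrix. This holds on an open set and hence everywhere, which forces $V(\xi)=b_1+\sigma\xi$. Thus, up to adding a multiple of $I$,
$$N=\begin{bmatrix}\sigma I&b_1\\0&0\end{bmatrix}.$$
This is a scalar matrix plus a matrix of rank one. Hence $\Delta\equiv0$, a contradiction. ∎
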